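\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}

\begin{document}

\title{A short proof of Ruzankin's moment inequality for independent centered random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In 2014 Ruzankin proved that $\E f(\xi)+\E f(\eta)\le \E f(\xi+\eta)$ for independent centered
random variables $\xi$ and $\eta$ whenever these expectations exist. Here $f(0)\le0$, $f'$ is locally
absolutely continuous, and $f''$ satisfies a four-point condition weaker than convexity.
We prove this theorem, under the same assumptions, by applying the supporting line argument
for Jensen's inequality twice. No reduction to two-point distributions is needed.
We also include short proofs of his companion inequalities for independent symmetric random variables.
\end{abstract}

\maketitle

\section{Introduction and formulation of the results}

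The inequality
\begin{equation}\label{main}
\E f(\xi)+\E f(\eta)\le \E f(\xi+\eta)
\end{equation}
was obtained by Cox and Kemperman for functions with a convex second derivative.
We quote their result, and a related one of Utev, from Ruzankin (2014). Neither is used in our proofs.

\medskip
{\bf Theorem A} [Cox and Kemperman, 1983]. {\it
Suppose that $f(0)\le0$ and that $f''$ is defined everywhere and convex. Then $(\ref{main})$ holds if
$\E(\xi|\eta)=\E(\eta|\xi)=0$ a.s.\ and both $f'(\xi)$ and $f'(\eta)$ are integrable.
}

\medskip
{\bf Theorem B} [Utev, 1985]. {\it
An everywhere defined second derivative $f''$ is convex if and only if
$$\E f(y+\xi)+\E f(y+\eta)\le f(y)+\E f(y+\xi+\eta)$$
for every real $y$ and all bounded independent centered $\xi$ and $\eta$.
}

\medskip
For independent random variables, Ruzankin (2014) removed the extra moment assumptions from Theorem~A
and weakened the convexity assumption. We state his results with their original numbers.
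The main one is Theorem~2, and the purpose of this note is to give it a simpler proof.

Throughout, $f$ is a real function on the line. It is called \emph{twice differentiable} if $f'$ exists
everywhere and is absolutely continuous on bounded intervals. Conditions on $f''$ are imposed only at points
where $f''$ exists. The expectations in (\ref{main}) are allowed to be infinite, provided that both sides are defined.

\medskip
{\bf Theorem 1} [Ruzankin, 2014]. {\it
Suppose that $f$ is twice differentiable, $f(0)\le0$, and $f''(u)+f''(-u)$ is a nondecreasing function of $u>0$.
Then $(\ref{main})$ holds for any independent symmetric $\xi$ and $\eta$ for which its two sides are defined.
}

\medskip
{\bf Corollary 1} [Ruzankin, 2014]. {\it
Let $\rho>0$, and let $\xi$ and $\eta$ be independent and symmetric with
$M:=\E|\xi|^\rho+\E|\eta|^\rho<\infty$. Then
$$\min\{1,2^{\rho-2}\}\,M\le \E|\xi+\eta|^\rho\le \max\{1,2^{\rho-2}\}\,M,$$
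and each bound is attained with $M>0$.
}

\medskip
{\bf Theorem 2} [Ruzankin, 2014]. {\it
Suppose that $f$ is twice differentiable, $f(0)\le0$, and
\begin{equation}\label{cond}
f''(-\alpha)+f''(\beta)\ge f''(-\alpha+\gamma)+f''(\beta-\gamma)
\quad\mbox{ for }\ \alpha,\beta>0,\ \ 0<\gamma<\alpha+\beta.
\end{equation}
Then $(\ref{main})$ holds for any independent centered $\xi$ and $\eta$ for which its two sides are defined.
}

\medskip
Every convex $f''$ satisfies (\ref{cond}). So do some discontinuous functions, for instance
$f''(u)=\lfloor\max\{u,0\}\rfloor$, a variant of an example of Ruzankin.

\medskip
{\bf Remark.}
Our proofs also give the local versions of the theorems (cf.\ the Remark in Ruzankin (2014)).
If $-B\le\xi+\eta\le C$ a.s., then Theorem~2 needs (\ref{cond}) only for $\alpha<B$ and $\beta<C$,
and Theorem~1 needs monotonicity only for $0<u<C$.

\medskip
The original proof of Theorem~2 has two stages. First, a coupling built from quantile functions represents
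each centered distribution as a mixture of centered two-point distributions.
(For such representations see Pinelis (2009). One that avoids quantiles is familiar from the Skorokhod embedding;
see Kallenberg (2002, Chapter~14).) Second, the two-point case is settled by integrating a fourth mixed
derivative with respect to the four atoms.

We use no representation of the distributions. Instead, we divide $f(x+y)-f(x)-f(y)+f(0)$ by $xy$.
The quotient is an average of $f''$, so it inherits (\ref{cond}) directly. The resulting
inequality (\ref{four}) is equivalent to Ruzankin's two-point inequality, and it has exactly the form needed
to apply the following fact once in each variable.

\medskip
{\bf Lemma.} {\it
Let $\zeta$ be a centered random variable with $\P(\zeta\in S)=1$, where $S$ is a Borel set.
If a Borel function $k:S\to\mathbb R$ satisfies $k(x')\le k(x)$ for all $x'<0<x$ in $S$, then $\E\,\zeta k(\zeta)\ge0$.
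}

\medskip
The lemma is not new: it is Jensen's inequality for the function $xk(x)$, which has a supporting line at zero.
See Niculescu and Roven\c{t}a (2014, Lemma~1) and the references there for this use of supporting lines.
The argument closest in spirit to ours is Borisov's proof of Theorem~A, given in Ruzankin (2014, Appendix~A),
which applies Jensen's inequality to a Taylor remainder. That proof requires $f''$ to be convex and
expressions involving $f'$ and $f''$ to be integrable. In ours, the integrability needed
follows from that of the terms of (\ref{main}) by Fubini's theorem.

\section{Proofs}

\subsection{Proof of the Lemma}

We may assume that $\zeta$ is not a.s.\ zero, so that $S$ contains points of both signs.
Then $c=\inf\{k(x):x\in S,\ x>0\}$ is finite, and $xk(x)\ge cx$ on $S$.
Hence $\E\,\zeta k(\zeta)\ge c\,\E\zeta=0$.

\subsection{Proof of Theorem 2}

Put $D(x,y)=f(x+y)-f(x)-f(y)+f(0)$. Since $f(0)\le0$, it is enough to show that $\E D(\xi,\eta)\ge0$.
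Integrating in $t$ and then in $s$, we see that
\begin{equation}\label{K}
D(x,y)=xy\,K(x,y),\qquad\mbox{where}\quad K(x,y)=\int_0^1\!\!\int_0^1 f''(sx+ty)\,dt\,ds
\end{equation}
for $xy\ne0$, and $K(x,y)=0$ for $xy=0$.

Let $x'<0<x$ and $y'<0<y$. For almost every $(s,t)\in(0,1)^2$, condition (\ref{cond}) applies with
$-\alpha=sx'+ty'$, $\beta=sx+ty$ and $\gamma=s(x-x')$. Here $-\alpha+\gamma=sx+ty'$ and $\beta-\gamma=sx'+ty$,
so integration over $(s,t)$ gives
\begin{equation}\label{four}
K(x,y')-K(x',y')\le K(x,y)-K(x',y).
\end{equation}

Suppose that the expectations in (\ref{main}) are finite; infinite values are covered in Section~\ref{inf}.
By independence and Fubini's theorem, $\xi$ lies a.s.\ in the Borel set $S=\{x:\E|D(x,\eta)|<\infty\}$, and
$$H(x)=\E\,\eta K(x,\eta)$$
is a finite Borel function on $S$ with $xH(x)=\E D(x,\eta)$.
For $x'<0<x$ in $S$, inequality (\ref{four}) says that the Lemma applies to $\eta$ and the function
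$y\mapsto K(x,y)-K(x',y)$. Thus
\begin{equation}\label{first}
H(x)-H(x')=\E\,\eta\big(K(x,\eta)-K(x',\eta)\big)\ge0.
\end{equation}
This in turn says that the Lemma applies to $\xi$ and $H$. Thus
\begin{equation}\label{second}
\E D(\xi,\eta)=\E\,\xi H(\xi)\ge0,
\end{equation}
as required.

\subsection{Proof of Theorem 1}

This is Ruzankin's computation written in terms of (\ref{K}), followed by an average over signs.
Put $g(u)=f''(u)+f''(-u)$. For $x,y>0$,
$$\sum_{\varepsilon,\delta=\pm1}D(\varepsilon x,\delta y)
=xy\int_0^1\!\!\int_0^1\big(g(sx+ty)-g(|sx-ty|)\big)\,dt\,ds\ge0 .$$
The sum is even in each of $x$ and $y$ and vanishes when $xy=0$, so it is nonnegative everywhere.
The four pairs $(\pm\xi,\pm\eta)$ have the same distribution. Hence $4\,\E D(\xi,\eta)\ge0$ when the expectations
in (\ref{main}) are finite.

\subsection{Infinite expectations and proof of the Remark}\label{inf}

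Inequality (\ref{main}) is trivial unless $\E f(\xi+\eta)<\infty$, $\E f(\xi)>-\infty$ and $\E f(\eta)>-\infty$.
In that case the positive part $D^+(\xi,\eta)$ is integrable, which is all that the proof of Theorem~1 needs.

In the proof of Theorem~2, take $S=\{x:\E D^+(x,\eta)<\infty\}$. For $x'<0<x$ in $S$ we have $H(x)<\infty$ and
$H(x')>-\infty$. So (\ref{first}) remains valid, and it forces both values to be finite.
Apart from the trivial case $\xi=0$ a.s., the set $S$ contains points of both signs.
Therefore $H$ is finite on $S$, and (\ref{second}) follows as before.

For the Remark, run the proofs with $x,x'$ restricted to the support of $\xi$ and $y,y'$ to the support of $\eta$.
By independence, $x+y\le C$ and $x'+y'\ge-B$. Hence $sx+ty<C$ and $sx'+ty'>-B$ for $x'<0<x$, $y'<0<y$ and $0<s,t<1$,
and only the stated part of the condition on $f''$ is used.

\subsection{Proof of Corollary 1}

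We use the classical argument based on Clarkson's inequality; cf.\ Clarkson (1936) and von Bahr and Esseen (1965).
For $0<\rho\le2$ the function $u^{\rho/2}$ is concave and subadditive on $[0,\infty)$, so
$$\tfrac12\big(|x+y|^\rho+|x-y|^\rho\big)\le(x^2+y^2)^{\rho/2}\le|x|^\rho+|y|^\rho .$$
Replacing $(x,y)$ by $(x+y,x-y)$ in the outer inequality gives
$$2^{\rho-2}\big(|x|^\rho+|y|^\rho\big)\le\tfrac12\big(|x+y|^\rho+|x-y|^\rho\big).$$
For $\rho\ge2$ all these inequalities are reversed. Since $\xi+\eta$ and $\xi-\eta$ have the same distribution,
taking expectations proves the bounds. The constant $1$ is attained when $\eta=0$, and the constant $2^{\rho-2}$
when $\xi$ and $\eta$ are independent symmetric random signs.

\end{document}
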